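\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\bm D}
\newcommand{\X}{\bm X}
\newcommand{\M}{\bm M}
\newcommand{\Y}{\bm Y}
\newcommand{\EG}{\mathbb E_G}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\eps}{\varepsilon}

\title{Nonlinear and Time-Varying Dynamic Effects in Complex Designs: Identification with $2K+3$ Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the effects of a treatment and of its first $K$ lags in a short panel, when groups may select their treatment according to their gains. \citet{CH} identify average lag effects in a random coefficients model where all effects are linear, additive across lags, and constant over time. We show that these restrictions need only be placed on the selection bias. The average potential outcome can be an arbitrary function of the current and lagged treatments, and a different one in each period. With $T\ge 2K+3$ periods, period-specific effects of every lag are identified whenever the treatment path has a density. They are also identified in every design with a product support, even a binary one. The bound on $T$ is sharp. When the path has a density, it is exactly the condition under which the earlier theorem applies, so the larger model requires no additional period. We give estimators that use no trimming, and derive their convergence rates and asymptotic normality.

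\textbf{Keywords:} difference-in-differences, distributed lags, correlated random coefficients, nonparametric identification.
\end{abstract}

\section{Introduction}

Many panel studies involve a treatment that takes several values, moves up and down, and affects the outcome with a delay. \citet{CH}, hereafter CH, show that parallel trends then identifies event-study effects, which mix the effect of the current treatment with those of its lags. To separate them, CH introduce a distributed-lag model with $K$ lags and group-specific coefficients. Their Theorem 4 identifies an average of each coefficient, under a rank condition on the design. In exchange, every group's response has to be linear, additive across lags, and the same at all dates. If effects grow over time, for instance, the estimand can be negative although all effects are positive.

\medskip
Our goal is to obtain the conclusion of that theorem without these restrictions on average effects. We leave the average potential outcome at period $t$ as an unknown function $\mu_t$ of the last $K+1$ treatments, with no link between periods. We only require the selection bias, namely the gap between the mean potential outcome of groups with a given treatment path and that of the population, to be affine in the treatments and stable over time.

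\medskip
Our main result is that $T\ge 2K+3$ periods suffice in this model. If the treatment path has a density, the average marginal effect of each lag is identified at each date $t>K$, with no condition on the support. We also give a necessary and sufficient condition for the functions $\mu_t$ themselves to be identified. For these designs, we prove that the rank condition of CH holds if and only if $T\ge 2K+3$; CH had simulation evidence for the ``if'' part. Hence our result applies to every such design covered by theirs. If instead the path has a product support, with binary, discrete or mixed components, lag effects are identified for the same groups as in CH. No smaller bound on $T$ is valid. The key step is a combinatorial lemma, which needs only two treatment values per period.

\medskip
We then turn to estimation. With a finitely supported treatment, a regression without tuning parameters is root-$G$ consistent, where $G$ is the number of groups. With a continuous treatment, we show that recovering the $\mu_t$ is a well-posed problem. If $T\ge 2K+4$, they can be estimated at the rate that would be optimal in a randomized experiment, and weighted average effects can be estimated at the root-$G$ rate. If $T=2K+3$, the first rate holds up to a factor $\sqrt{\log G}$.

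\medskip
This paper belongs to the literature on correlated random coefficients. The projection we use to remove these coefficients is due to \citet{Cham}; see also \citet{AB}. In those papers, the common parameter is finite-dimensional and its identification is ensured by a rank assumption. \citet{GP}, \citet{SU} and \citet{CJR} allow for common shifts of the coefficients over time, but the response remains linear in a fixed list of regressors. \citet{PY} study trimming in such linear models. Here, the common parameter is a list of unknown functions of the very regressors that carry the random coefficients, and the difficulty is to tell the two apart. Other models allow for nonlinear responses and are not nested with ours. \citet{HW}, \citet{CFHN} and \citet{CDGHN} permit general heterogeneity under time homogeneity, and obtain effects for particular subpopulations, bounds, or results for growing $T$. \citet{Ish} lets the response vary freely over time, provided it is monotone in a scalar unobservable. \citet{CHPSV} allow for time-varying effects by relying on stayers.

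\medskip
Section 2 introduces the model and the designs. Section 3 contains the identification and estimation results. All proofs are in the appendix.

\section{Setup}

\subsection{Treatment and potential outcomes}

We observe $G$ groups over $T\ge K+2$ periods, where $K\ge0$ is a known upper bound on the number of lags. We drop the group index $g$ when it is not needed. The treatment path is $\D=(D_1,\dots,D_T)\in\R^T$. For a path $d$ and a date $t\in\mathcal T:=\{K+1,\dots,T\}$, we call $w_t(d):=(d_t,\dots,d_{t-K})'$ the \emph{window} of $d$ at $t$, and we let $W_t:=w_t(\D)$.

\begin{hyp}\label{h:lags}
(No anticipation, at most $K$ lags) For $t\in\mathcal T$, the period-$t$ potential outcome depends on the path only through its window. It is denoted by $Y_t(w)$, for $w$ in a Borel set $\mathcal W_t$ that contains $W_t$ almost surely (a.s.). We observe $Y_t=Y_t(W_t)$.
\end{hyp}

\begin{hyp}\label{h:iid}
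(Random sampling) Treatment paths and potential outcomes are i.i.d. across groups.
\end{hyp}

We place no restriction on the first $K$ outcomes, which the estimand of CH does not use either.

\medskip
Let $x(w):=(1,w')'$. Let $X(d)$ be the $(T-K)\times(K+2)$ matrix with rows $x(w_t(d))'$, $t\in\mathcal T$, and let $M(d)$ be the $(T-K-1)\times(K+1)$ matrix with rows $(w_t(d)-w_{t-1}(d))'$, $t\ge K+2$. We write $\X=X(\D)$, $\M=M(\D)$ and $\Y=(Y_t)_{t\in\mathcal T}$. If $\Delta$ takes differences of consecutive rows, then $\Delta\X=[0,\M]$, and $\X$ has full rank if and only if $\M$ does. We denote by $A^+$ the Moore--Penrose inverse of $A$, and let $\Pi(A):=I-AA^+$. Finally, $e_0,\dots,e_K$ is the canonical basis of $\R^{K+1}$, and $\partial_k$ is the derivative with respect to lag $k$.

\subsection{Complex designs}

We consider two families of designs.

\paragraph{Continuous designs.} The design is \emph{continuous} if $\D$ has a density with respect to the Lebesgue measure on $\R^T$. The density is arbitrary. There are no stayers, and there may be no group whose treatment changes by a small amount.

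\paragraph{Rectangular designs.} The design is \emph{rectangular} if no $D_t$ is a.s. constant, and the distribution of $\D$ has the same null sets as the product of its marginals. With a binary or count treatment, this means that all paths have a positive probability. The support of $D_t$ may vary with $t$, $D_t$ may have both atoms and a continuous part, and serial dependence may be strong.

\subsection{Parallel trends}

CH assume that the trends of the never-treated outcome are mean independent of $\D$, and that
\begin{equation}\label{e:RC}
Y_t(w)=Y_t(0)+B'w,\qquad t\in\mathcal T,
\end{equation}
for a random vector $B=(\beta_0,\dots,\beta_K)'$. Their Theorem 4 states that, under second-moment conditions and if
\begin{equation}\label{e:rank}
E[\Pi(\M)]\text{ is invertible},
\end{equation}
then $E[\beta_k\,|\,e_k\in\im(\M')]$ is identified whenever the conditioning event has a positive probability.

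\medskip
We replace parallel trends and \eqref{e:RC} by one condition. Let $\mu_t(w):=E[Y_t(w)]$.

\begin{hyp}\label{h:sel}
(Stable linear selection bias) The variables $Y_t$ and $Y_t(w)$ are integrable. There is a mean-zero vector $\theta(\D)=(a(\D),b(\D)')'$ such that a.s., for all $t\in\mathcal T$ and $w\in\mathcal W_t$,\footnote{Potential outcomes are jointly measurable in $w$ and the underlying randomness, and conditional expectations come from a regular conditional distribution. We can thus evaluate \eqref{e:sel} at $w=W_t$.}
\begin{equation}\label{e:sel}
E[Y_t(w)\,|\,\D]-\mu_t(w)=a(\D)+b(\D)'w .
\end{equation}
\end{hyp}

The right-hand side does not depend on $t$, so trends are parallel for any fixed window. It is affine in $w$, so selection on gains is linear. The functions $a$, $b$ and $\mu_t$ are otherwise free.

\medskip
With integrable outcomes, the model of CH satisfies \eqref{e:sel} with $\mu_t(w)=E[Y_t(0)]+E[B]'w$. Assumption \ref{h:sel} still holds if we add to \eqref{e:RC} any random function $U_t(w)$ whose mean given $\D$ does not depend on $\D$. It therefore allows for thresholds, decreasing returns and interactions of any order between lags, all of which may change from one period to the next.

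\section{Nonparametric distributed-lag regressions}

\subsection{Motivation and parameters of interest}

The estimand of CH is the mean of $e_k'\M^+(\Delta\Y-\Gamma)$ given $e_k\in\im(\M')$, where $\Gamma=E[\Pi(\M)]^{-1}E[\Pi(\M)\Delta\Y]$. It can have the wrong sign under Assumption \ref{h:sel}. Let $K=0$, $T=3$, $Y_1(w)=w$ and $Y_2(w)=Y_3(w)=3w$. If the paths $(2,2,2)$ and $(0,1,1)$ each have probability $1/2$, then $\Gamma=(4,0)'$ and the estimand equals $-1$. By continuity, it stays negative if we spread a small probability over $\{0,1,2\}^3$, which makes the design rectangular.

\medskip
Since effects now depend on the date and the dose, we consider
\begin{align*}
\delta_t(w,\bar w,\D)&:=E[Y_t(w)-Y_t(\bar w)\,|\,\D],\\
\beta_{k,t}(\D)&:=\partial_k E[Y_t(w)\,|\,\D]\big|_{w=W_t}=\partial_k\mu_t(W_t)+e_k'b(\D),
\end{align*}
and the average marginal effect $\overline\beta_{k,t}:=E[\beta_{k,t}(\D)]$, when it exists. Under \eqref{e:RC}, $\beta_{k,t}(\D)=E[\beta_k|\D]$, and $\delta_t(w,\bar w,\D)=(w-\bar w)'E[B|\D]$. We also consider the functions $\mu_t$, which give the average outcome under policies that were not implemented.

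\subsection{Identification}

For a list $h=(h_t)_{t\in\mathcal T}$ of measurable functions of a window, let $h(d):=(h_t(w_t(d)))_{t\in\mathcal T}$. Let $m(\D):=E[\Y|\D]$. By \eqref{e:sel}, $m(\D)=\mu(\D)+\X\theta(\D)$. Hence $h=\mu$ solves
\begin{equation}\label{e:mom}
\Pi(\X)\big(m(\D)-h(\D)\big)=0\quad\text{a.s.}
\end{equation}
This equation involves only the distribution of the data. It has many solutions, but the next theorem shows that they all lead to the same treatment effects.

\begin{thm}\label{t:id}
Suppose that Assumptions \ref{h:lags}--\ref{h:sel} hold and $T\ge 2K+3$.
\begin{enumerate}
\item Let the design be continuous, the sets $\mathcal W_t$ open and the functions $\mu_t$ differentiable. For any differentiable solution $h$ of \eqref{e:mom}, any $k\le K$ and any $t\in\mathcal T$,
\begin{equation}\label{e:beta}
\beta_{k,t}(\D)=\partial_kh_t(W_t)+e_k'\M^+\Delta\big(m(\D)-h(\D)\big)\quad\text{a.s.}
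\end{equation}
Thus $\beta_{k,t}(\D)$ and $\overline\beta_{k,t}$ are identified.

\item Let the design be rectangular. For any solution $h$ of \eqref{e:mom}, any $t\in\mathcal T$, and all $w,\bar w$ in a set that contains $W_t$ a.s.,
\begin{equation}\label{e:delta}
\delta_t(w,\bar w,\D)=h_t(w)-h_t(\bar w)+(w-\bar w)'\M^+\Delta\big(m(\D)-h(\D)\big)
\end{equation}
a.s. on the event $\{w-\bar w\in\im(\M')\}$. Outside this event, $\delta_t(w,\bar w,\D)$ is not identified.

\item Let the design be continuous. Then $\mu$ is identified, up to null sets of the windows, if and only if
\begin{equation}\label{e:conn}
\text{any event that belongs to }\sigma(W_t)\text{ for every }t\in\mathcal T\text{ has probability 0 or 1,}
\end{equation}
where the $\sigma$-fields are completed. In that case, for any solution $h$ of \eqref{e:mom},
$$\mu(\D)=h(\D)+\X\,E\big[\X^+(m(\D)-h(\D))\big]\quad\text{a.s.}$$
\end{enumerate}
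\end{thm}

If $w$ and $\bar w$ differ only at lag $k$, the event in Part 2 is $\{e_k\in\im(\M')\}$, the subpopulation of CH. Condition \eqref{e:conn} holds if the density of $\D$ is positive on a connected open set and zero elsewhere. Indeed, $W_{K+1}$ and $W_T$ share no treatment, so an indicator determined by each of them is almost everywhere constant on any box in that set.

\medskip
For intuition, let $K=0$ and $T=3$, and let $\eta$ be the difference between two solutions of \eqref{e:mom}. The three points $(D_t,\eta_t(D_t))$ are then aligned. If we fix $D_1\ne D_2$ and let $D_3$ vary, the graph of $\eta_3$ must lie on the line through the first two points. Varying $D_1$ and $D_2$ then shows that the three functions are the same affine function. Such a function cancels in \eqref{e:beta} and \eqref{e:delta}.

\medskip
With lags, changing one treatment changes up to $K+1$ windows, and it takes $K+2$ other windows to fix a hyperplane. This argument would therefore require $3K+3$ periods. It also breaks down on paths for which $\X$ is rank deficient, which are common with a discrete treatment. Lemma \ref{l:cube} in the appendix overcomes both problems, by varying the treatments from the two ends of the panel towards its center.

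\medskip
The next result compares our condition on $T$ with \eqref{e:rank}, and shows that it cannot be weakened.

\begin{prop}\label{p:sharp}
Suppose that Assumptions \ref{h:lags}--\ref{h:sel} hold.
\begin{enumerate}
\item In a continuous design, \eqref{e:rank} holds if and only if $T\ge2K+3$. In a rectangular design, it holds if $T\ge 2K+3$.
\item If $T\le 2K+2$, there is a design, both continuous and rectangular, in which no $\overline\beta_{k,t}$ is identified.
\item If $T\le2K+1$, then in every design, $\delta_t(w,\bar w,\D)$ is not identified when $w$ and $\bar w$ assign different treatments to period $K+1$.
\end{enumerate}
\end{prop}

Theorem \ref{t:id} thus strengthens the identification result of CH in every continuous design where the latter applies, and in every rectangular design with $T\ge2K+3$. Their theorem also covers some designs that ours does not, such as staggered adoption or shorter panels with stayers. By Part 3, when $T\le 2K+1$ some restriction beyond Assumption \ref{h:sel} is unavoidable.

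\subsection{Estimation}

Given a linear space $\mathcal H$ of lists of functions, let
\begin{equation}\label{e:ls}
\widehat h\in\arg\min_{h\in\mathcal H}\ \sum_{g=1}^G\big\|\Pi(\X_g)\big(\Y_g-h(\D_g)\big)\big\|^2 .
\end{equation}
This is a regression of $Y_{g,t}$ on period-specific functions of the window, with group-specific intercepts and slopes. The choice of $\mathcal H$ depends on the treatment.

\paragraph{Finitely supported treatment.}
Let $\mathcal H$ contain all lists, so that the regression has one indicator per date and window. Fix $w$ and $\bar w$ in the support of $W_t$, and let $\mathcal S:=\{g: w-\bar w\in\im(\M_g')\}$. We estimate $\overline\delta:=E[Y_t(w)-Y_t(\bar w)\,|\,w-\bar w\in\im(\M')]$ by
$$\widehat\delta:=\widehat h_t(w)-\widehat h_t(\bar w)+\frac1{\#\mathcal S}\sum_{g\in\mathcal S}(w-\bar w)'\M_g^+\Delta\big(\Y_g-\widehat h(\D_g)\big).$$

\begin{thm}\label{t:fin}
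Suppose that Assumptions \ref{h:lags}--\ref{h:sel} hold, $T\ge2K+3$, $E\|\Y\|^2<\infty$, and the design is rectangular with a finite support. Then $P(w-\bar w\in\im(\M'))>0$, and $\sqrt G(\widehat\delta-\overline\delta)$ converges to a centered normal distribution.
\end{thm}

\paragraph{Continuous treatment.}
We use the following regularity conditions, which require no smoothness of $\theta$ or of the density.

\begin{hyp}\label{h:reg}
(Regularity) $\D$ is supported on $[0,1]^T$, with a density bounded above and away from zero. Each $\mu_t$ is H\"older of order $\nu>0$ on $[0,1]^{K+1}$. The variances $V(Y_t|\D)$ are bounded, and $E\|\theta(\D)\|^2<\infty$.
\end{hyp}

Split $[0,1]^{K+1}$ into $J$ equal cubic cells. Let $\mathcal H=\mathcal H_J$ contain the lists whose functions are polynomials of degree at most $\lceil\nu\rceil$ on each cell, and let
$$\widehat\mu_t(w):=\widehat h_t(w)+x(w)'\frac1G\sum_{g=1}^G\X_g^+\big(\Y_g-\widehat h(\D_g)\big).$$
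We measure errors with the norm $\|h\|_2^2:=\sum_{t\in\mathcal T}\int h_t^2\,dP_{W_t}$.

\medskip
We also estimate $\tau:=\int\mu_t(w)\varphi(w)dw$ by $\widehat\tau:=\int\widehat\mu_t(w)\varphi(w)dw$, for a known $\varphi\in L^2([0,1]^{K+1})$. If $\varphi$ is a difference of two densities, $\tau$ compares two policies. If $\varphi=-\partial_k\varphi_0$, for a smooth density $\varphi_0$ vanishing on the boundary, $\tau$ is a weighted average marginal effect of lag $k$, equal to $E[\beta_k]$ under \eqref{e:RC}. The estimator is linear in the outcomes: $\widehat\tau=G^{-1}\sum_g\widehat\lambda_g'\Y_g$, with weights that depend only on the treatments. Let $\widehat\sigma^2:=G^{-1}\sum_g[\widehat\lambda_g'(\Y_g-\widehat\mu(\D_g))]^2$.

\begin{thm}\label{t:cont}
Suppose that Assumptions \ref{h:lags}--\ref{h:reg} hold, $T\ge2K+3$, $J\to\infty$ and $J\log J/G\to0$. Let $L_G=\sqrt{\log G}$ if $T=2K+3$, and $L_G=1$ otherwise.
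\begin{enumerate}
\item $\|\widehat\mu-\mu\|_2=O_P\big(L_G(\sqrt{J/G}+J^{-\nu/(K+1)})\big)$.
\item If $T\ge2K+4$ and $GJ^{-2\nu/(K+1)}\to0$, then $\sqrt G(\widehat\tau-\tau)\to_d\mathcal N(0,\sigma^2)$ for some finite $\sigma^2$. If also $J^2/G\to0$, then $\widehat\sigma^2\to_P\sigma^2$.
\end{enumerate}
\end{thm}

With $J$ of order $G^{(K+1)/(2\nu+K+1)}$, the rate in Part 1 is $L_G\,G^{-\nu/(2\nu+K+1)}$. Apart from $L_G$, this is the optimal rate for a regression on $K+1$ variables \citep{Stone}, the problem one would face with a randomized treatment. A sequence $J$ yielding asymptotic normality exists if $\nu>(K+1)/2$, and one that also satisfies $J^2/G\to0$ exists if $\nu>K+1$. CH point out that $\M^+$ may be too heavy-tailed for an untrimmed average to be used. Lemma \ref{l:tail} shows that here, it has a finite mean if $T\ge 2K+3$ and a finite variance if $T\ge2K+4$.

\appendix
\section{Appendix}

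\subsection{Two lemmas}

A \emph{cube} is a set $Q=A_1\times\dots\times A_T$, where each $A_j$ consists of two distinct real numbers. At any date, the windows of a cube affinely span $\R^{K+1}$.

\begin{lem}\label{l:cube}
Let $T\ge2K+3$ and let $Q$ be a cube. Then $X(d)$ has full column rank for some $d\in Q$. Moreover, if $\eta$ is a list such that $[X(d),\eta(d)]$ has rank at most $K+2$ for all $d\in Q$, there is a unique $c\in\R^{K+2}$ such that $\eta(d)=X(d)c$ for all $d\in Q$.
\end{lem}

\noindent\emph{Proof.} Uniqueness follows from the spanning property. It suffices to treat $T=2K+3$. For larger $T$, we apply that case to each block of $2K+3$ consecutive periods. Two successive blocks share a date of $\mathcal T$, and hence the same $c$.

\medskip
Let $n=K+1$ and relabel the periods $-n,\dots,n$. For $s=-n,\dots,1$, let $y_s(d)$ be the value of $\eta$ on the window that covers periods $s,\dots,s+n-1$. Let $u_j=d_j-d_{j-1}$. For $1\le r\le n$, define the $(r+1)\times r$ matrix $H_r=H_r(d)$ by
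$$(H_rf)_s=\sum_{i=0}^{r-1}f_i\,u_{s+i},\qquad s=1-r,\dots,1 .$$
It depends only on $(d_{-r},\dots,d_r)$, which we call the \emph{core of radius $r$} of $d$. Deleting the first and last rows of $H_r$ leaves the transpose of $H_{r-1}$. A core is \emph{regular} if $\ker H_r=\{0\}$, and cores of radius zero are regular by convention.

\medskip
The matrix $H_n$ is $M(d)$ with its columns reversed. So if $d$ is regular, $X(d)$ has full column rank, and by hypothesis there is a unique $\vartheta(d)=(a,b_0,\dots,b_{n-1})$ such that
$$y_s(d)=a+\sum_{i=0}^{n-1}b_i\,d_{s+i},\qquad s=-n,\dots,1 .$$
Reversing time preserves the hypothesis and regularity. This is the symmetry invoked below.

\paragraph{Step 1: extending a regular core.}
Let $\omega$ be a regular core of radius $r-1$, with $1\le r\le n$. Rows $2-r,\dots,0$ of $H_r$ depend only on $\omega$ and have rank $r-1$. Let $f\in\R^r$ span their kernel, with $f=1$ if $r=1$. Call a value of $d_r$ \emph{active} if $(H_rf)_1\neq0$, a condition that does not involve $d_{-r}$. Call a value of $d_{-r}$ active if $(H_rf)_{1-r}\ne0$. The core $(d_{-r},\omega,d_r)$ is regular if and only if one of its two end values is active.

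\medskip
At least one value of $d_r$ is active. Otherwise, subtracting the two equations $(H_rf)_1=0$ gives $f_{r-1}=0$, which is impossible if $r=1$. If $r\geq 2$, rows $3-r,\dots,1$ annihilate $f$, so rows $2-r,\dots,0$ annihilate $(0,f_0,\dots,f_{r-2})$. This vector is nonzero and not proportional to $f$, a contradiction. By symmetry, at least one value of $d_{-r}$ is active.

\medskip
For a regular core $\omega$ of radius $r$, let $\mathcal E(\omega)$ be the set of paths with core $\omega$ whose cores of radius $r,\dots,n$ are all regular. Choosing active values on one side, one period at a time, gives the following property.
\begin{quote}
(E) Every value of $(d_{r+1},\dots,d_n)$ occurs in some path of $\mathcal E(\omega)$. So does every value of $(d_{-n},\dots,d_{-r-1})$.
\end{quote}
In particular regular paths exist, which proves the first claim of the lemma.

\paragraph{Step 2: $\vartheta$ takes a single value $\vartheta_\omega$ on $\mathcal E(\omega)$.}
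We use downward induction on the radius. The claim is trivial at radius $n$. Suppose that it holds at radius $r$, and let $\omega$ be regular of radius $r-1$. Fix an active $d_r$. Both values of $d_{-r}$ then give regular cores $\omega_1$ and $\omega_2$. Write $(a,b)=\vartheta_{\omega_1}-\vartheta_{\omega_2}$.

\medskip
By (E), for any $(d_{r+1},\dots,d_n)$ there are paths in $\mathcal E(\omega_1)$ and $\mathcal E(\omega_2)$ that end with these values. They agree after period $-r$, so they have the same $y_s$ for $s\ge1-r$. Thus
$$a+\sum_{i=0}^{n-1}b_i\,d_{s+i}=0,\qquad s=1-r,\dots,1 .$$
Taking $s=1$ and varying $(d_{r+1},\dots,d_n)$ gives $b_i=0$ for $i\ge r$. Differencing in $s$ then shows that rows $2-r,\dots,1$ of $H_r$ annihilate $(b_0,\dots,b_{r-1})$. As $d_r$ is active, $b=0$, and then $a=0$.

\medskip
So when one end value is active, the other can be changed without affecting $\vartheta$. Fix an extension of $\omega$ with two active ends. Every regular extension can be turned into it by at most two such changes. This completes the induction.

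\medskip
The two cores of radius zero also have the same $\vartheta_\omega$: by (E), the difference satisfies the last display at $s=1$ for all $(d_1,\dots,d_n)$. Subtracting the corresponding affine function from each $\eta_t$, we may assume that this common value is zero. It remains to prove that all the $y_s$ vanish on $Q$.

\medskip
By (E) at radius zero, $y_1$ and $y_{-n}$ vanish on $Q$. Applying (E) to any regular core $\omega$ of radius $r$, we deduce that $\vartheta_\omega=(a,b)$ satisfies
\begin{equation}\label{e:supp}
b_i=0\quad\text{unless}\quad n-r\le i\le r-1 .
\end{equation}

\paragraph{Step 3: shrinking a kernel.}
Let $f\in\ker H_r(d)$ be nonzero, and let $p\le q$ be the indices of its first and last nonzero entries. We claim that switching $d_{p-r}$ to its other value yields a path $\tilde d$ with $\ker H_r(\tilde d)\subsetneq\ker H_r(d)$. By symmetry, the same holds for switching $d_{q+1}$. The argument is a variant of one that \citet{Massey} uses for linear recurrences.

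\medskip
Write $\tilde H=H_r(\tilde d)$. We have $\tilde u_{p-r+1}\ne u_{p-r+1}$, and $\tilde u_j=u_j$ for larger $j$. Hence $(\tilde Hf)_s$ is nonzero for $s=1-r$ and zero otherwise. Let $\tilde f\in\ker\tilde H$ be nonzero, with first nonzero index $j$. If $j\le p$, exchanging two sums gives
$$0=\sum_{i=p}^{r-1}f_i\,(\tilde H\tilde f)_{1-r+i-j}=\sum_{l=j}^{r-1}\tilde f_l\,(\tilde Hf)_{1-r+l-j}=\tilde f_j\,(\tilde Hf)_{1-r}\neq0 .$$
Therefore $j>p$. Then $\tilde H\tilde f$ involves only unchanged differences, so $\tilde f\in\ker H_r(d)$. The inclusion is strict because $f\notin\ker\tilde H$.

\paragraph{Step 4: $\vartheta_\omega=0$ for every regular core.}
We use upward induction on the radius $r$ of $\omega$, the case $r=0$ being our normalization. Let $r\geq1$. If the inner core $\omega^-$ of radius $r-1$ is regular, then $\mathcal E(\omega)\subset\mathcal E(\omega^-)$ and we are done. Otherwise $r\ge2$. Since $H_r$ has rank $r$, $H_{r-1}$ has rank at least $r-2$, so its kernel is a line. Let $f$ span it, with first and last nonzero indices $p\le q\le r-2$. Fix $d\in\mathcal E(\omega)$ and write $y_s=y_s(d)$.

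\medskip
By Step 3, switching $d_{p-r+1}$ turns $\omega^-$ into a regular core $\tilde\omega$. By (E), some path of $\mathcal E(\tilde\omega)$ agrees with $d$ after period $p-r+1$, and $\vartheta_{\tilde\omega}=0$ by induction. The symmetric argument applies to $d_{q+1}$. Hence
\begin{equation}\label{e:ends}
y_s=0\quad\text{if}\quad s\ge p-r+2\quad\text{or}\quad s\le q-n+1 .
\end{equation}
Let $z_s=y_s-y_{s-1}$. By \eqref{e:supp}, $z_s=\sum_{l=n-r}^{r-1}b_l\,u_{s+l}$, where an empty sum is zero. For $2-n\le s\le2-r$, all the indices $s+l$ lie between $2-r$ and $1$, so
$$\sum_{i=p}^qf_i\,z_{s+i}=\sum_{l=n-r}^{r-1}b_l\,(H_{r-1}f)_{s+l}=0 .$$
By \eqref{e:ends}, $z_s=0$ for $1-n\le s\le q-n+1$. As $f_q\ne0$, the last display gives successively $z_s=0$ for $s=q-n+2,\dots,q-r+2$. Thus $y_s=0$ for $s\le q-r+2$. Together with \eqref{e:ends} and $p\le q$, this covers every $s$. Hence $\vartheta_\omega=\vartheta(d)=0$.

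\paragraph{Step 5: every window belongs to a regular path.}
Fix $s$ and a value of $(d_s,\dots,d_{s+n-1})$. Among the paths with this window, take one that minimizes $\dim\ker H_n$. If the kernel is not zero, Step 3 provides two periods, $p-n$ and $q+1$, at either of which a switch shrinks it. They are at least $n+1$ apart, so one of them lies outside the window, which contradicts minimality. The path is therefore regular, and Step 4 with $r=n$ gives $y_s=0$. \hfill$\square$

\begin{lem}\label{l:null}
Let $T\ge2K+3$, and let $\eta$ be a list such that $\Pi(\X)\eta(\D)=0$ a.s.
\begin{enumerate}
\item In a rectangular design, $\eta(\D)=\X c$ a.s., for a constant $c$.
\item In a continuous design, $\X$ has full column rank a.s., and $\vartheta(\D):=\X^+\eta(\D)$ has a discrete distribution. For each of its atoms $c$ and each $t$, the events $\{\vartheta(\D)=c\}$ and $\{W_t\in F_{t,c}\}$ coincide a.s., where $F_{t,c}:=\{w:\eta_t(w)=x(w)'c\}$.
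\end{enumerate}
\end{lem}

\noindent\emph{Proof.} 1. Independently across $j$, draw $(U_j,\tilde U_j)$ as two independent copies of $D_j$, conditioned on being different. Each has a density proportional to $u\mapsto 1-P(D_j=u)>0$ with respect to the law of $D_j$. So every vertex of the cube $\prod_j\{U_j,\tilde U_j\}$ has a law with the same null sets as that of $\D$. Lemma \ref{l:cube} thus applies a.s., and yields a random vector $c$. This vector is determined by the values of $\eta_{K+1}$ on the cube, so it is a measurable function of the pairs with $j\le K+1$. Likewise, it is a function of the pairs with $j\ge T-K$. These two sets of pairs are independent, so $c$ is a.s. constant.

\medskip
2. By Lemma \ref{l:cube}, some maximal minor of $X(d)$ is a nonzero polynomial. So $\X$ has full column rank a.s. Let $S$ be the set of paths $d$ where the density is positive, $X(d)$ has full rank, $\eta(d)=X(d)\vartheta(d)$, and $\vartheta(d)$ is not an atom of $\vartheta(\D)$.

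\medskip
Suppose that $S$ has a positive Lebesgue measure. By the Lebesgue density theorem, $S$ fills a fraction greater than $1-2^{-T}$ of some box. Let $U$ and $\tilde U$ be independent and uniform on this box. The $2^T$ vertices of the cube they span are each uniform on the box, so with positive probability they all lie in $S$. On that event, $\vartheta(U)=\vartheta(\tilde U)$ by Lemma \ref{l:cube}. By Fubini's theorem, there is then a $d\in S$ such that $\{\tilde d\in S:\vartheta(\tilde d)=\vartheta(d)\}$ has a positive measure. This makes $\vartheta(d)$ an atom, a contradiction. Hence $\vartheta(\D)$ is discrete.

\medskip
Finally, $\vartheta(\D)=c$ implies $W_t\in F_{t,c}$ a.s. For two distinct atoms, the intersection of the corresponding sets lies in a hyperplane, which $W_t$ avoids a.s. As there are countably many atoms, the converse implication follows. \hfill$\square$

\subsection{Proof of Theorem \ref{t:id}}

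Let $h$ solve \eqref{e:mom}, and let $\eta=\mu-h$. By Lemma \ref{l:null}, $\eta(\D)=\X\vartheta$ a.s., where $\vartheta=(\vartheta_a,\vartheta_b')'$ is constant in a rectangular design and discrete in a continuous one. Thus
\begin{equation}\label{e:resid}
m(\D)-h(\D)=\X(\theta(\D)+\vartheta),\qquad \Delta\big(m(\D)-h(\D)\big)=\M(b(\D)+\vartheta_b).
\end{equation}

All non-identification claims rely on the following construction. Let a list $\eta^*$ and a bounded function $\vartheta^*$ satisfy $\eta^*(\D)=\X\vartheta^*(\D)$ a.s. Then
\begin{equation}\label{e:pert}
Y^*_t(w):=Y_t(w)+\eta^*_t(w)-x(w)'\vartheta^*(\D),\qquad t\in\mathcal T,
\end{equation}
generates the same data as $Y_t(w)$. It satisfies Assumptions \ref{h:lags}--\ref{h:sel}, with $\mu_t^*=\mu_t+\eta_t^*-x'E[\vartheta^*]$ and $\theta^*=\theta-\vartheta^*+E[\vartheta^*]$.

\paragraph{Part 1.} A differentiable function has a zero gradient at every density point of its zero set, and hence almost everywhere on that set. Applying this to $\eta_t-x'c$ for each atom $c$ gives $\nabla\eta_t(W_t)=\vartheta_b$ a.s. Since $\M^+\M=I$ a.s., \eqref{e:resid} shows that the right-hand side of \eqref{e:beta} equals
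$$\partial_k\mu_t(W_t)-e_k'\vartheta_b+e_k'(b(\D)+\vartheta_b)=\beta_{k,t}(\D).$$

\paragraph{Part 2.} Take $w$ and $\bar w$ in the set where $\eta_t=x'\vartheta$, and let $v=w-\bar w$. If $v\in\im(\M')$, then $v'\M^+\M=v'$. The right-hand side of \eqref{e:delta} is then
$$\mu_t(w)-\mu_t(\bar w)-v'\vartheta_b+v'(b(\D)+\vartheta_b)=\delta_t(w,\bar w,\D).$$
For the last claim, let $\zeta=(I-\M^+\M)v$, $\eta^*=0$ and $\vartheta^*=(-W_{K+1}'\zeta,\ \zeta')'/(1+\|W_{K+1}\|)$. Then $\X\vartheta^*=0$. The construction \eqref{e:pert} lowers $\delta_t(w,\bar w,\D)$ by $\|\zeta\|^2/(1+\|W_{K+1}\|)$, which is positive whenever $v\notin\im(\M')$.

\paragraph{Part 3.} Under \eqref{e:conn}, Lemma \ref{l:null} implies that $\vartheta$ is constant. By \eqref{e:resid} and $E[\theta(\D)]=0$, it equals $E[\X^+(m(\D)-h(\D))]$, which gives the formula. If \eqref{e:conn} fails, there is an event $A$ with $0<P(A)<1$ that coincides a.s. with some $\{W_t\in F_t\}$ for every $t$. Taking $\eta_t^*=1_{F_t}$ and $\vartheta^*=(1_A,0,\dots,0)'$ gives $\mu^*_t-\mu_t=1_{F_t}-P(A)$, which is nowhere zero.

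\subsection{Proof of Proposition \ref{p:sharp}}

Let $d^0_j=1\{j\ge K+2\}$. If $T\le2K+2$, $M(d^0)$ consists of the first $T-K-1$ rows of the identity matrix. Then $M(d)$ and $X(d)$ have full row rank near $d^0$, and also almost everywhere.

\paragraph{Part 1.} If $T\le2K+2$ and the design is continuous, $\Pi(\M)=0$ a.s., as CH note. Now let $T\ge2K+3$ and $E[\Pi(\M)]\gamma=0$. Then $E\|\Pi(\M)\gamma\|^2=0$, so $\gamma\in\im(\M)$ a.s. Let $\eta$ be a list of constant functions with $\Delta\eta=\gamma$. We have $\eta\in\im(\X)$ a.s. By Lemma \ref{l:null}, $\eta=\X c$ for some fixed $c$, a.s. in a rectangular design and with positive probability in a continuous one. In both cases, the corresponding values of $W_t$ do not lie in a hyperplane. As $\eta_t$ is constant, the slopes in $c$ are zero, and so $\gamma=0$.

\paragraph{Part 2.} Let $\D$ be uniform on a box of side $\eps$ around $d^0$, small enough for $\X$ to have full row rank and $\X^+$ to be bounded. Fix $(k,t)$, and let $\bar d$ be the upper endpoint of the support of $D_{t-k}$. For $\kappa>0$, let $\eta^*_t(w)=\exp(\kappa(e_k'w-\bar d))$, let the other functions in $\eta^*$ be zero, and let $\vartheta^*=\X^+\eta^*(\D)$. Then $E\|\vartheta^*\|=O(1/\kappa)$. So \eqref{e:pert} changes $\overline\beta_{k,t}$ by $(1-e^{-\kappa\eps})/\eps+O(1/\kappa)$, which is nonzero for large $\kappa$.

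\paragraph{Part 3.} Every window contains period $K+1$. Let $\eta^*_t(w)$ be the arctangent of the treatment that $w$ assigns to that period, and let $\vartheta^*=(\arctan D_{K+1},0,\dots,0)'$. Then \eqref{e:pert} changes $\delta_t(w,\bar w,\D)$ by $\eta^*_t(w)-\eta^*_t(\bar w)\ne0$.

\subsection{Proof of Theorem \ref{t:fin}}

The support of $\D$ contains a cube. By Lemma \ref{l:cube}, $\M$ has full column rank with positive probability, which gives the first claim.

\medskip
From now on, $\EG$ denotes a sample mean, $\mathcal C$ is the space of lists of the form $h_t=x'c$ for all $t$, and $\mathcal V$ is its orthogonal complement for $\|\cdot\|_2$. Adding an element of $\mathcal C$ to $\widehat h$ changes neither the criterion in \eqref{e:ls} nor $\widehat\delta$. Let the columns of $\Psi(d)$ be a basis of $\mathcal V$ evaluated at $d$, and let $Z=\Pi(\X)\Psi(\D)$. By Lemma \ref{l:null}, $E[Z'Z]$ is invertible. So with probability tending to one, we may take $\widehat h=\Psi\,\EG[Z'Z]^{-1}\EG[Z'\Y]$.

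\medskip
Then $\widehat\delta$ is a smooth function of sample means of square-integrable variables. Replacing them by expectations replaces $\widehat h$ by the projection of $\mu$ on $\mathcal V$, which solves \eqref{e:mom}. By \eqref{e:delta}, it replaces $\widehat\delta$ by $\overline\delta$. The central limit theorem and the delta method conclude.

\subsection{Proof of Theorem \ref{t:cont}}

We first prove two lemmas, under Assumption \ref{h:reg} and $T\ge2K+3$. The constant $C$ may change from line to line.

\begin{lem}\label{l:stab}
For every square-integrable list $h$,
$$\inf_cE\|h(\D)-\X c\|^2\le C\,E\|\Pi(\X)h(\D)\|^2.$$
\end{lem}

\noindent\emph{Proof.} Given the bounds on the density, we may take $\D$ uniform. For $z\in[0,1/2]^T$, let $Q_z=z+\{0,1/2\}^T$ and $R(z)=\sum_{d\in Q_z}\|\Pi(X(d))h(d)\|^2$.

\medskip
Consider the linear map that sends the $(T-K)2^{K+1}$ values of $h$ on the windows of $Q_z$ to all minors of order $K+3$ of the matrices $[X(d),h(d)]$, $d\in Q_z$. It is continuous in $z$. By Lemma \ref{l:cube}, its kernel is the restriction of $\mathcal C$ to $Q_z$, so its rank is constant. By compactness, its smallest nonzero singular value is bounded away from zero. The minors do not change if $h(d)$ is replaced by $\Pi(X(d))h(d)$, so their squares are at most $CR(z)$. Hence there is a $c_z$ such that
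$$\sum_{d\in Q_z}\|h(d)-X(d)c_z\|^2\le CR(z).$$

Let $c_z^-$ and $c_z^+$ be the coefficients of the least squares affine fits of $h_{K+1}$ and $h_T$ on the windows of $Q_z$. The Gram matrices of these fits are uniformly invertible, so $\|c_z^\pm-c_z\|^2\le CR(z)$. Therefore
\begin{equation}\label{e:glue}
\sum_{d\in Q_z}\|h(d)-X(d)c^-_z\|^2+\|c^-_z-c^+_z\|^2\le CR(z).
\end{equation}
Now draw $z$ uniformly. The vectors $c_z^-$ and $c^+_z$ depend on disjoint coordinates of $z$, so they are independent. With $c=E[c_z^-]$, this gives $E\|c_z^--c\|^2\le E\|c_z^--c_z^+\|^2\le CE[R(z)]$. Combining with \eqref{e:glue}, $E\sum_{d\in Q_z}\|h(d)-X(d)c\|^2\le CE[R(z)]$. This is the claim, because a random vertex of $Q_z$ is uniform on $[0,1]^T$. \hfill$\square$

\begin{lem}\label{l:tail}
For $y\ge1$, $P(\|\M^+\|>y)$ and $P(\|\X^+\|>y)$ are at most $Cy^{-(T-2K-1)}$.
\end{lem}

\noindent\emph{Proof.} We use a standard net argument. Let $b\in\R^{K+1}$ be a unit vector with first nonzero index $k$. Entry $t$ of $M(d)b$ depends on $d_{t-k}$ and on no later treatment, so the linear map $d\mapsto M(d)b$ is onto $\R^{T-K-1}$. By compactness, its singular values are bounded away from zero uniformly in $b$. Hence $P(\|\M b\|\le\eps)\le C\eps^{T-K-1}$.

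\medskip
For $\eps\le1$, the unit sphere has an $\eps$-net with at most $C\eps^{-K}$ points. If the smallest singular value of $\M$ is below $\eps$, then $\|\M b\|\le C\eps$ at one of these points, since $\M$ is bounded. A union bound gives the result for $\M^+$. Finally, for any $c=(a,b')'$, we have a.s. $\|b\|\le2\|\M^+\|\|\X c\|$ and $|a|\le\|\X c\|+C\|b\|$. So $\|\X^+\|\le C(1+\|\M^+\|)$. \hfill$\square$

\medskip
Lemma \ref{l:tail} implies that $\EG\|\X^+\|^2=O_P(L_G^2)$. If $T\ge2K+4$, this is because $E\|\X^+\|^2<\infty$. If $T=2K+3$, it follows from $P(\max_g\|\X_g^+\|>G)\le C/G$ and $E[\min(\|\X^+\|,G)^2]\le C\log G$.

\medskip
The rest of the proof follows the usual analysis of series estimators \citep{Newey,BCCK}.

\paragraph{Part 1.}
Note that $\mathcal C\subset\mathcal H_J$. Let the columns of $\Psi$ now be an orthonormal basis of $\mathcal H_J\cap\mathcal V$. There are $O(J)$ of them. On $\mathcal H_J$, $\sup_d\|h(d)\|^2\le CJ\|h\|_2^2$, so the squared Frobenius norm of $\Psi(d)$ is at most $CJ$. Let $Z=\Pi(\X)\Psi(\D)$, $\Sigma=E[Z'Z]$ and $\widehat\Sigma=\EG[Z'Z]$. By Lemma \ref{l:stab}, the eigenvalues of $\Sigma$ lie in $[1/C,1]$.

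\medskip
The matrix Bernstein inequality \citep[Theorem 1.4]{Tropp} implies the following. If $A_1,\dots,A_G$ are i.i.d. positive semidefinite $N\times N$ matrices with $\|A_g\|\le \bar A$ and $\|E[A_g]\|\le1$, then for $\eps\le1$,
$$P\big(\|\EG[A]-E[A]\|>\eps\big)\le2N\exp\big(-G\eps^2/(3\bar A)\big).$$
As $J\log J/G\to0$, we get $\|\widehat\Sigma-\Sigma\|=o_P(1)$ and $\|\EG[\Psi'\Psi]-I\|=o_P(1)$. We work on the event that $\widehat\Sigma$ is invertible.

\medskip
By Taylor expansion on each cell, $\mu=\Psi\pi+x'c_0+\rho$ with $\sup_d\|\rho(d)\|\le CJ^{-\nu/(K+1)}$. Adding an element of $\mathcal C$ to $\widehat h$ leaves $\widehat\mu$ unchanged, so we take $\widehat h=\Psi\widehat\pi+x'c_0$, where $\widehat\pi=\widehat\Sigma^{-1}\EG[Z'\Y]$. Let $\xi=\Y-m(\D)$ and $\widehat A=\EG[\X^+\Psi]$. Then
\begin{align}
\widehat\pi-\pi&=\widehat\Sigma^{-1}\EG[Z'(\xi+\rho)],\label{e:pi}\\
\widehat\mu-\mu&=\Psi(\widehat\pi-\pi)-\rho+x'\Big\{\EG[\theta+\X^+(\xi+\rho)]-\widehat A(\widehat\pi-\pi)\Big\}.\label{e:mu}
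\end{align}
We have $E\|\EG[Z'\xi]\|^2\le CJ/G$ and $\|\EG[Z'\rho]\|\le\|\widehat\Sigma\|^{1/2}\sup_d\|\rho(d)\|$. Thus $\|\widehat\pi-\pi\|=O_P(\sqrt{J/G}+J^{-\nu/(K+1)})$.

\medskip
By the Cauchy--Schwarz inequality, $\|\widehat A\|=O_P(L_G)$ and $\EG[\X^+\rho]=O_P(L_GJ^{-\nu/(K+1)})$. Computing variances given the treatments, $\EG[\X^+\xi]=O_P(L_G/\sqrt G)$. Finally, $\EG[\theta]=O_P(1/\sqrt G)$. Inserting these bounds in \eqref{e:mu} proves Part 1.

\paragraph{Part 2.}
Let $\phi(h)=\int h_t\varphi$, $\bar x=\int x\varphi$ and $\Lambda(h)=\phi(h)-\bar x'E[\X^+h(\D)]$. The functional $\Lambda$ is bounded because $E\|\X^+\|^2<\infty$. By Lemma \ref{l:stab}, $\langle h,\tilde h\rangle:=E[h(\D)'\Pi(\X)\tilde h(\D)]$ defines on $\mathcal V$ a norm equivalent to $\|\cdot\|_2$. So there is a $v\in\mathcal V$ such that $\Lambda=\langle v,\cdot\rangle$ on $\mathcal V$. Define
$$\lambda=(\X^+)'\bar x+\Pi(\X)v(\D).$$

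Let $\ell$ and $\phi(\Psi)$ be the vectors of the values of $\Lambda$ and $\phi$ on the basis, and let $\widehat\ell=\phi(\Psi)-\widehat A'\bar x$. The weights of $\widehat\tau$ are $\widehat\lambda_g=(\X_g^+)'\bar x+Z_g\widehat\Sigma^{-1}\widehat\ell$. By \eqref{e:pi} and \eqref{e:mu},
\begin{equation}\label{e:tau}
\widehat\tau-\tau=\EG\big[\bar x'\theta+\widehat\lambda'(\xi+\rho)\big]-\phi(\rho).
\end{equation}
We have $\|\ell\|\le C$ and $E\|\widehat\ell-\ell\|^2\le CJ\,E\|\X^+\|^2/G\to0$. Hence $\|\widehat\Sigma^{-1}\widehat\ell-\Sigma^{-1}\ell\|=o_P(1)$.

\medskip
The list $v_J=\Psi\Sigma^{-1}\ell$ is the projection of $v$ on $\mathcal H_J\cap\mathcal V$ for $\langle\cdot,\cdot\rangle$. The $\|\cdot\|_2$-projection of $v$ on $\mathcal H_J$ converges to $v$, and it lies in $\mathcal V$ because $\mathcal C\subset\mathcal H_J$. By equivalence of the norms, $\|v_J-v\|_2\to0$. It follows that
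$$\EG\|\widehat\lambda-\lambda\|^2\le2\|\widehat\Sigma\|\,\|\widehat\Sigma^{-1}\widehat\ell-\Sigma^{-1}\ell\|^2+2\,\EG\|v_J(\D)-v(\D)\|^2=o_P(1).$$
Conditioning on the treatments, $\sqrt G\,\EG[(\widehat\lambda-\lambda)'\xi]=o_P(1)$. The terms involving $\rho$ in \eqref{e:tau} are $O_P(J^{-\nu/(K+1)})=o_P(1/\sqrt G)$. Thus
$$\sqrt G(\widehat\tau-\tau)=\sqrt G\,\EG[\bar x'\theta+\lambda'\xi]+o_P(1),$$
and the central limit theorem applies, with $\sigma^2=E[(\bar x'\theta+\lambda'\xi)^2]<\infty$.

\medskip
Finally, if $J^2/G\to0$, then \eqref{e:mu} and $\|\Psi(d)\|^2\le CJ$ give $\sup_d\|\widehat\mu(d)-\mu(d)\|=o_P(1)$. Since $\widehat\lambda_g'\X_g=\bar x'$,
$$\widehat\lambda_g'\big(\Y_g-\widehat\mu(\D_g)\big)=\bar x'\theta_g+\lambda_g'\xi_g+(\widehat\lambda_g-\lambda_g)'\xi_g+\widehat\lambda_g'\big(\mu(\D_g)-\widehat\mu(\D_g)\big).$$
The last two terms have sample mean squares that are $o_P(1)$. The law of large numbers then gives $\widehat\sigma^2\to_P\sigma^2$.

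\end{document}
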